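\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{n_{\mathrm{node}}}

\title{The Limits of Higher-order Diffusion Sampling:\\ Sharp Node Counts for Regular Linear Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei and Huang showed that a Chebyshev--Gauss--Seidel sampler of growing order reaches total variation error $\eps$ with about $d^{1+o(1)}\eps^{-1/K_1}$ score evaluations, assuming a second-moment bound in place of bounded support. We determine how far the dependence on $\eps$ can be improved. Let $L=\log(1/\eps)$. We consider deterministic samplers that combine exact scores linearly with fixed coefficients, satisfy explicit consistency and stability conditions, and have relative look-ahead at most $1/L$. Their order, nodes and number of refinement sweeps are otherwise arbitrary. For fixed dimension, target scale and final noise level, the least number of nodes that achieves error $\eps$ is
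\[
\Theta(L^{3})\ \text{under a second-moment bound},\qquad \Theta(L^{3/2})\ \text{under bounded support},
\]
and $\Theta(L^{3/2+1/(2\alpha-2)})$ for tails of type $e^{-\|x\|^\alpha}$ with $\alpha\ge2$. Thus no such sampler converges exponentially, and the weaker assumption doubles the exponent. The lower bounds concern the law of the output and use two-point targets on a line. The upper bounds are attained by Chebyshev--Gauss--Seidel iterations in data-prediction form with $O(L/\log L)$ sweeps per step, so the number of score evaluations is determined up to this last factor.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, probability flow ODE, higher-order sampler, lower bound, Chebyshev--Lobatto interpolation

\section{Introduction}

\subsection{Diffusion models}
A diffusion model corrupts data with Gaussian noise and generates samples by undoing the corruption \cite{ho,song}. Deterministic samplers do so by integrating the probability flow ODE, whose vector field is given by the score of the noised data. DDIM \cite{ddim} and its higher-order successors \cite{lu,li,wh} fix their noise levels in advance. Each query point, and the output, is then a linear combination of the initial noise and the scores already computed. We call such methods \emph{linear samplers}.

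\subsection{Growing order and the missing lower bound}
Li et al.\ \cite{li} analyzed a sampler of arbitrary fixed order for targets with bounded support. Wei and Huang \cite{wh} used Chebyshev--Lobatto nodes and Gauss--Seidel refinement to let the order grow, and they required only a second moment. With exact scores their error decays like any prescribed power of the number of steps.

Their result raises two questions. Once the order is free, can the error decay exponentially in the number of nodes, as it does for spectral methods on analytic problems? And does replacing bounded support by a second moment cost anything? Lower bounds for solvers of fixed order cannot answer these questions, and the query lower bounds for diffusion sampling discussed below rely on inexact scores. Table~\ref{tab} summarizes our answers.

\begin{table}[H]
\centering\small
\caption{Dependence on $\eps$ for exact scores and fixed dimension, with $L=\log(1/\eps)$. In the last three rows the target scale and final noise level are fixed, and the lower bounds are for samplers satisfying Assumption~\ref{as:reg} with $h\le1/L$ and $r_\circ$ as in Theorem~\ref{thm:lower}.}
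\label{tab}
\begin{tabular}{llll}
\toprule
paper & target assumption & upper bound & lower bound\\
\midrule
\cite{li} & bounded support & $\widetilde O(\eps^{-1/K})$ evaluations, $K$ fixed & --\\
\cite{gcs} & bounded support & $\mathrm{poly}(L)$ evaluations & --\\
\cite{wh} & second moment & $\widetilde O(\eps^{-1/K_1})$ evaluations, $K_1$ fixed & --\\
\midrule
this work & bounded support & $O(L^{3/2})$ nodes & $\Omega(L^{3/2})$ nodes\\
this work & tails $e^{-\|x\|^\alpha}$, $\alpha\ge2$ & $O(L^{3/2+1/(2\alpha-2)})$ nodes & $\Omega(L^{3/2+1/(2\alpha-2)})$ nodes\\
this work & second (or $p$-th) moment & $O(L^{3})$ nodes & $\Omega(L^{3})$ nodes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}
Theorem~\ref{thm:lower} bounds from below the number of nodes, and hence of score evaluations, used by any \emph{regular} linear sampler with exact scores. Regularity is a consistency and stability condition on the coefficients. It holds for the sampler of \cite{wh} with small steps, and for other stable one-step methods with any number of stages. Theorem~\ref{thm:upper} shows that the Chebyshev--Gauss--Seidel iteration, rewritten in data-prediction variables and retuned, has a matching number of nodes when $d\le L$ and the look-ahead is at most $1/L$. For this iteration on geometric grids of small ratio the look-ahead condition is automatic, so no choice of order and number of sweeps improves on $L^3$ under a moment bound (Corollary~\ref{cor:any}).

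The hard targets have two atoms, one of them rare. Along a trajectory that starts about $\sqrt L$ standard deviations from the origin, the posterior switches abruptly from one atom to the other, and the sampler has to integrate this switch accurately. A moment bound allows the rare atom to lie at any of $\Omega(L)$ different scales, and each scale costs $\Omega(L^2)$ nodes.

Two obstacles separate this picture from a proof. We know only that the \emph{law} of the output is accurate, which does not force the sampler to follow the ODE. Moreover, earlier evaluations feed back into later ones, so errors could cancel in a nonlinear way. We first turn the total variation bound into a pointwise estimate. We then continue that estimate analytically in the strength of the feedback, down to zero. What remains is a linear quadrature problem, which needs many nodes.

\subsection{Other related work}
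Polylogarithmic dependence on $1/\eps$ was obtained by Gatmiry, Chen and Salim \cite{gcs}, using collocation on bounded targets, and by Chen et al.\ \cite{ccdr}, using a randomized rejection method with $O(d\log^3(\cdot))$ queries under a second moment. The latter is not a linear sampler. Derivative and analyticity bounds for the flow appear in \cite{gcs,li,wh,settle,reg}. In particular, \cite{reg} gives a relative radius of analyticity of order $1/\log(1/\delta)$, with probability $1-\delta$, for arbitrary targets in fixed dimension. Our upper bound uses an estimate of the same kind, refined for light tails. Fast contraction of Gauss--Seidel sweeps has been analyzed for Sinc collocation in \cite{yt}.

The query lower bounds of \cite{xp,settle,wz} apply to all algorithms, but they concern the dimension and hide information in the score error. Jiao et al.\ \cite{jiao} proved that the convergence orders of DDIM and of a second-order solver are tight on Gaussian targets. Closest in spirit is the work of Becker et al.\ \cite{becker}, which relates optimal samplers for Gaussian targets to Zolotarev's rational approximation problem. Our final step is akin to the lower bounds of rational approximation theory \cite{newman}, and it uses the classical device of a nonnegative test function that vanishes at the nodes. We know of no earlier exact-score lower bound that is superlinear in $\log(1/\eps)$ for samplers of unrestricted order.

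\subsection{Notations}
We write $L=\log(1/\eps)$ and $\sigma(x)=1/(1+e^{-x})$, and $\varphi$ is the standard normal density. The symbol $\|\cdot\|$ denotes the Euclidean, Hermitian or operator norm, and $e_1$ is the first coordinate vector. The constants $c,C>0$ may change from line to line. They, and the constants hidden in $\lesssim$ and $\asymp$, depend only on the parameters $\Lambda,p,\alpha$ introduced below. Throughout, $\eps$ is smaller than a threshold depending on the same parameters.

\subsection{Organization}
Section~\ref{sec:pre} fixes the normalization and Section~\ref{sec:alg} defines the samplers. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:disc} lists what remains open, and the appendices prove the lemmas.

\section{Preliminaries}\label{sec:pre}

\paragraph{Forward process.}
As in \cite{wh}, let $\bar X_\tau=\sqrt{1-\tau}\,X_0+\sqrt\tau Z$ with $Z\sim\mathcal N(0,I_d)$ independent of $X_0$. The goal is to sample $\bar X_{\tau_\star}$ at a stopping time $\tau_\star\in(0,1)$. Put
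\[
X=\sqrt{\frac{1-\tau_\star}{\tau_\star}}\,X_0,\qquad r=\sqrt{\frac{(1-\tau)\tau_\star}{\tau(1-\tau_\star)}},\qquad \xi=\frac{x}{\sqrt\tau}.
\]
Then $\bar X_\tau/\sqrt\tau=rX+Z$, and the \emph{level} $r$ increases to $1$ as $\tau$ decreases to $\tau_\star$. We call the law of $X$ the target and write $q_r$ for the law and density of $rX+Z$. A sampler is \emph{$\eps$-accurate} on a target if the law of its output is within total variation distance $\eps$ of $q_1$. This is the criterion of \cite{wh}, since total variation is invariant under scaling.

\paragraph{Reverse process.}
Let $m_r(\xi)=\E[X\mid rX+Z=\xi]$. Since $\nabla\log q_r(\xi)=rm_r(\xi)-\xi$, evaluating $m_r$ is equivalent to evaluating the exact score. Differentiating $q_r$ gives $\partial_rq_r+\nabla\cdot(q_rm_r)=0$, so the probability flow ODE is
\begin{equation}\label{eq:ode}
\frac{d\xi}{dr}=m_r(\xi).
\end{equation}
This is the data-prediction form used in \cite{lu}.

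\section{Linear Samplers and Gauss--Seidel Refinement}\label{sec:alg}

A \emph{linear sampler} with $n$ evaluations consists of levels $r_1,\dots,r_n\in(0,1]$ and real coefficients $a_j,c_{ji}$, none of which depend on the target. It draws $Z\sim\mathcal N(0,I_d)$, computes
\begin{equation}\label{eq:lin}
\xi_j=a_jZ+\sum_{i<j}c_{ji}\,m_{r_i}(\xi_i),\qquad j=1,\dots,n+1,
\end{equation}
and outputs $\xi_{n+1}$. We set $r_{n+1}=1$, $a=a_{n+1}$, $b_i=c_{n+1,i}$, and $c_{ji}=0$ for $i\ge j$. The \emph{nodes} are the distinct numbers among $a_1r_1,\dots,a_nr_n$, and $\nn$ is their number. Always $\nn\le n$. If all $a_j=1$, the nodes are exactly the distinct noise levels.

Our upper bounds apply the iteration of \cite{wh} to \eqref{eq:ode}. Take a grid $0<g_0<\dots<g_T=1$ with steps $\Delta_k=g_{k+1}-g_k$, and let
\[
g_{k,j}=g_k+\frac{\Delta_k}2\Bigl(1-\cos\frac{j\pi}{K-1}\Bigr),\qquad \gamma^k_{ji}=\int_{g_k}^{g_{k,j}}\psi_{k,i}(r)\,dr,\qquad 0\le i,j\le K-1,
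\]
where $\psi_{k,i}$ are the Lagrange basis polynomials of the points $g_{k,i}$.

\begin{algorithm}[H]
\caption{Chebyshev--Gauss--Seidel sampling in data-prediction form}\label{alg}
\begin{algorithmic}[1]
\State Sample $Y_0\sim\mathcal N(0,I_d)$
\For{$k=0,\dots,T-1$}
\State Set $y^{(0)}_j\gets Y_k+(g_{k,j}-g_k)\,m_{g_k}(Y_k)$ for all $j$, and $y_0^{(l)}\gets Y_k$ for all $l$
\For{$l=0,\dots,N-1$ and, within each sweep, $j=1,\dots,K-1$}
\State $y_j^{(l+1)}\gets Y_k+\sum_{i<j}\gamma^k_{ji}\,m_{g_{k,i}}(y_i^{(l+1)})+\sum_{i\ge j}\gamma^k_{ji}\,m_{g_{k,i}}(y_i^{(l)})$
\EndFor
\State $Y_{k+1}\gets y_{K-1}^{(N)}$
\EndFor
\State \Return $Y_T$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is a linear sampler with all $a_j=1$. It has $\nn=T(K-1)+1$ nodes and makes at most $TK(N+1)$ evaluations.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}
\begin{assumption}[Target distribution]\label{as:target}
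For $R\ge1$, $\alpha\ge2$ and $1\le p<\infty$, the target lies in one of the classes
\[
\mathcal B(R)=\{\|X\|\le R\text{ a.s.}\},\qquad \mathcal T_\alpha=\{\E e^{\|X\|^\alpha}\le3\},\qquad \mathcal M_p(R)=\{\E\|X\|^p\le R^p\}.
\]
For $\mathcal T_\alpha$ we set $R=1$.
\end{assumption}

\begin{assumption}[Regular sampler]\label{as:reg}
Let $\Lambda\ge1$, $0<h\le1/100$ and $r_\circ>0$. A linear sampler is \emph{$(\Lambda,h,r_\circ)$-regular} if, for all $j\le n+1$ and $0\le r\le r'\le1$,
\begin{gather}
|a_j-1|\le h,\qquad \Bigl|\sum_{r_i\le r}b_i-r\Bigr|\le\frac{r+r_\circ}{100},\qquad \sum_i\bigl|c_{ji}-b_i\one\{r_i\le r_j\}\bigr|\le\frac{r_j+r_\circ}{100},\tag{R1}\label{R1}\\
\sum_{r_i\ge r}|c_{ji}|\le\Lambda\bigl((r_j-r)_++h(r_j+r_\circ)\bigr),\tag{R2}\label{R2}\\
\sum_{r\le r_i\le r'}|b_i|\le\Lambda\bigl(r'-r+h(r'+r_\circ)\bigr).\tag{R3}\label{R3}
\end{gather}
\end{assumption}

The exact flow is $\xi(r)=Z+\int_0^rm$. Condition \eqref{R1} asks that the coefficients reproduce this formula to within about one percent. Conditions \eqref{R2} and \eqref{R3} ask that absolute weights be dominated by elapsed time, up to a relative slack $h$ that we call the \emph{look-ahead}. The parameter $r_\circ$ is the smallest scale that the sampler resolves. Increasing $\Lambda$, $h$ or $r_\circ$ weakens the assumption.

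\begin{lemma}\label{lem:reg}
There is a universal constant $\Lambda_1$ for which the following hold.
\begin{enumerate}
\item[(a)] If $K\ge2$, $N\ge1$, $g_0\le r_\circ/200$ and $\Delta_k\le\kappa(g_k+r_\circ)$ with $\kappa\le c$, then Algorithm~\ref{alg} is $(\Lambda_1,C\kappa\log(eK)/K,r_\circ)$-regular.
\item[(b)] Consider the original Algorithm~1 of \cite{wh}, with exact scores and $K,N\ge2$, on any schedule that starts at time $\tau_{\max}$ (level $g_0$) and has steps at most $\kappa$ in $\log r$. It is $(\Lambda_1,h,200g_0)$-regular with $h=C(\kappa+\kappa^2\log(1/g_0)+1-\tau_{\max})$, provided that $h\le1/100$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reg}, which treats general one-step methods.
\end{proof}

For the schedule used in \cite{wh}, part (b) gives $h=O(\log T/T)$.

\subsection{Lower bounds and matching guarantees}

\begin{theorem}\label{thm:lower}
Let $d\ge1$, consider a $(\Lambda,h,r_\circ)$-regular linear sampler, and put $H=\min\{L,1/h\}$.
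\begin{enumerate}
\item[(a)] If it is $\eps$-accurate on all of $\mathcal B(R)$ and $r_\circ\le\frac1{12}\min\{1,\sqrt H/R\}$, then
\[
\nn\gtrsim L^{3/2}\sqrt H\,\log\bigl(1+R/\sqrt H\bigr).
\]
\item[(b)] If it is $\eps$-accurate on all of $\mathcal T_\alpha$ and $r_\circ\le\frac1{12}$, then
\[
\nn\gtrsim L^{3/2}\min\{L^{1/(\alpha-1)},H\}^{1/2}.
\]
\item[(c)] If it is $\eps$-accurate on all of $\mathcal M_p(R)$ and $r_\circ\le\sqrt\eps/R$, then
\[
\nn\gtrsim L^{3/2}\sqrt H\,\bigl(\log R+\sqrt{LH}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that $d\le1/\eps$ and $\log R\le1/\eps$, and put $\theta=d+6L$, $K=\lceil3L\rceil$ and $N=\lceil7L/\log L\rceil$. For each class in Assumption~\ref{as:target} there is a grid on which Algorithm~\ref{alg} is $\eps$-accurate on the whole class, with
\[
\nn\lesssim\begin{cases}L\theta\log(1+R/\sqrt\theta)&\text{for }\mathcal B(R),\\ L\,\theta^{1/2+1/(2\alpha-2)}&\text{for }\mathcal T_\alpha,\\ L\theta\log(R/\eps)&\text{for }\mathcal M_p(R).\end{cases}
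\]
It makes $O(\nn L/\log L)$ evaluations.
\end{theorem}

\begin{corollary}[Sharp node counts]\label{cor:sharp}
Let $\Lambda\ge\Lambda_1$, $d\le L$ and $\log R\le1/\eps$. Take $h=1/L$, and let $r_\circ$ be the largest value allowed in Theorem~\ref{thm:lower}. The least number of nodes of a $(\Lambda,h,r_\circ)$-regular sampler that is $\eps$-accurate on the class is of order
\[
L^2\log\bigl(1+R/\sqrt L\bigr)\ \text{ for }\mathcal B(R),\qquad L^{3/2+1/(2\alpha-2)}\ \text{ for }\mathcal T_\alpha,\qquad L^2\log(R/\eps)\ \text{ for }\mathcal M_p(R).
\]
\end{corollary}

\begin{corollary}[Any order, any number of sweeps]\label{cor:any}
Suppose that Algorithm~\ref{alg}, run with any $T\ge1$, $K\ge2$ and $N\ge1$ on a grid $g_k=(1+\kappa)^{k-T}$ with $\kappa\le c$, is $\eps$-accurate on $\mathcal M_p(R)$. Then $TK\gtrsim L^2\log(R/\eps)$.
\end{corollary}

\begin{remark}
We compare these results with \cite{wh}.
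\begin{enumerate}
\item \textbf{Dependence on accuracy.} For exact scores and fixed $d$ and $R$, the factor $\eps^{-1/K_1}$ can be lowered to $L^3$ nodes and $L^4/\log L$ evaluations. Neither count can go below $L^3$ for the samplers of Corollaries~\ref{cor:sharp} and~\ref{cor:any}.
\item \textbf{The price of the moment assumption.} For fixed $d$ and $R$, bounded targets need $L^{3/2}$ nodes, whereas $\mathcal M_p(R)$ needs $L^3$ for every fixed $p$. A separation persists at constant look-ahead, where Theorem~\ref{thm:lower}(c) still gives $L^2$. If $R$ is a power of $1/\eps$, as in the scaling of \cite{li,wh}, then both classes need $L^3$ nodes. Relaxing bounded support is free in that regime because the radius is already polynomially large.
\end{enumerate}
\end{remark}

\section{Proof of the main results}\label{sec:proof}

\subsection{Main steps for proving Theorem~\ref{thm:lower}}
The theorem follows by applying the next statement to disjoint windows of levels.

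\begin{proposition}\label{prop}
There is $c_*=c_*(\Lambda)\in(0,1)$ with the following property. Let
\[
r_\circ\le\rho\le\tfrac1{12},\qquad L^{-1/2}\le\omega_0\le c_*H,\qquad \sqrt{\omega_0}/\rho\le R\eps^{-1/4},\qquad \Theta=\tfrac14\sqrt{\omega_0L}.
\]
Suppose that a $(\Lambda,h,r_\circ)$-regular sampler is $\eps$-accurate on $\delta_0$, on $\delta_{Re_1}$, and on $(1-w)\delta_0+w\delta_{De_1}$ for all $w\le e^{-\Theta/2}$ and $0<D\le\sqrt{\omega_0}/\rho$. Then at least $c\,\Theta L$ of its nodes lie in $[\rho,2\rho]$.
\end{proposition}

Steps 1--4 prove the proposition, and Step 5 deduces the theorem.

\paragraph{Step 1: reducing to a scalar recursion.}
For all these targets, the first coordinate of each $\xi_j$ depends only on $z=Z_1$. We keep only this coordinate, which cannot increase total variation distance. Put $B=\sum_ib_i$. On the two point masses the output is $\mathcal N(0,a^2)$ and $\mathcal N(RB,a^2)$, respectively. Hence $|a-1|\lesssim\eps$ and $R|B-1|\lesssim\eps$.

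Now divide all levels and all $c_{ji}$ by $\rho$, and multiply $X$ by $\rho$. This leaves every $\xi_j$ unchanged. The final level becomes $r_*=1/\rho\ge12$, the window becomes $[1,2]$, and \eqref{R1}--\eqref{R3} hold on $[0,r_*]$ with $r_\circ$ replaced by $1$. In the new units $D\le\sqrt{\omega_0}$, and
\begin{equation}\label{eq:cons}
|a-1|\lesssim\eps,\qquad D\,|B-r_*|\lesssim\eps^{3/4}.
\end{equation}

Write $w=\sigma(\lambda)$. By Bayes' rule, $m_{r_j}(\xi_j)=Dp_j$, where $p_j=\sigma(\ell_j)$ and $\ell_j=\lambda+r_jD\xi_j-r_j^2D^2/2$. We use the same definitions for $j=n+1$. Introduce parameters $\omega,u,t$ by
\[
D^2=\omega,\qquad Dz=\Theta+u,\qquad \lambda=-\Theta t+\omega t^2/2,
\]
and put $x_j=\Theta(a_jr_j-t)$. Then \eqref{eq:lin} becomes
\begin{equation}\label{eq:rec}
\ell_j=x_j+u\,a_jr_j-\frac\omega2(r_j^2-t^2)+\omega r_j\sum_{i<j}c_{ji}p_i .
\end{equation}
Thus $t$ locates the switch, $\Theta$ is its steepness, and $\omega$ is the strength of the feedback. The output is
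\begin{equation}\label{eq:F}
F(z)=az+DB-DS,\qquad S=\sum_{j\le n}b_j(1-p_j),\qquad\text{so that}\qquad F'(z)=a-\omega\,\partial_uS.
\end{equation}

\paragraph{Step 2: extending to complex parameters.}
Fix a cutoff $A\ge12$ and a further parameter $s$, and close the recursion \eqref{eq:rec} by
\begin{equation}\label{eq:cut}
p_j=\sigma(\ell_j)\quad(r_j\le A),\qquad p_j=1-s\,\sigma(-\ell_j)\quad(r_j>A).
\end{equation}
The value $s=1$ gives the actual sampler. The value $s=0$ sets $p_j=1$ at all levels beyond $A$.

\begin{lemma}\label{lem:complex}
There is $c_1=c_1(\Lambda)\in(0,1)$ such that the following holds for every real $\Theta\ge C$, $t\in[1/4,5]$ and $A\ge12$. Let $u,\omega,s$ be complex, with $|u|\le1/20$ and $|\omega|\le c_1\min\{\Theta/A,1/h\}$. Assume either that $s=0$, or that $\omega>0$ and $|s|\le e^{\Theta A/8}$. Then \eqref{eq:rec}--\eqref{eq:cut} meets no pole of $\sigma$, and
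\begin{equation}\label{eq:apriori}
|p_j-\one\{x_j>0\}|\le5e^{-|x_j|/10},\qquad j\le n+1.
\end{equation}
Moreover $|S|\le C$, and $|\omega\,\partial_uS|\le1/4$ when $|u|\le1/40$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:complex}.
\end{proof}

Return to the value of $\Theta$ in the proposition, and note that $L^{1/4}/4\le\Theta\le L/4$. Choose $A=c_1\Theta/(2\omega_0)$, so that $\Theta A=c_1L/32$. If $c_*$ is small enough, then $A\ge12$ and $\omega_0\le c_1/h$, and the ratio $\omega_0/\Theta\le4\sqrt{c_*}$ is as small as we wish. Fix $t\in[1,2]$. For $|u|\le1/40$ and $|\omega|\le\omega_0$ define
\begin{equation}\label{eq:Psi}
\Psi(u,\omega,s)=\lambda-\log(1+e^\lambda)-\log p_{n+1}+(\Theta+u)S-\frac\omega2S^2+\log(1-\omega\,\partial_uS).
\end{equation}
Here $\operatorname{Re}\lambda\le-\Theta/2$, and $|p_{n+1}-1|\le1/2$ by \eqref{eq:apriori}, so principal logarithms may be used. By Lemma~\ref{lem:complex}, $\Psi$ is holomorphic in $(u,\omega)$ when $s=0$, and in $(u,s)$ for each fixed $\omega>0$. In both cases $|\Psi|\le C\Theta$.

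\paragraph{Step 3: from total variation to a pointwise bound.}
Let $s=1$ and $\omega\in[\omega_0/4,\omega_0/2]$. The corresponding target is covered by the hypothesis, since $w\le e^\lambda\le e^{-\Theta/2}$. Put $z_0=\Theta/D$. Then $L/8\le z_0^2\le L/4$, and $D/z_0=\omega/\Theta$ is small.

\begin{lemma}\label{lem:order}
The map $F$ has positive derivative on $[z_0/2,2z_0]$, and $F(z)<F(z_0)$ for $z\in[-2z_0,z_0/2]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

Let $I=[z_0,z_0+e^{-z_0^2/2}]$, so that $\PP(Z_1\in I)\ge e^{-z_0^2}/3$. By Lemma~\ref{lem:order}, the only points of $[-2z_0,2z_0]$ that $F$ maps into $F(I)$ are those of $I$. The desired output density is $q(y)=(1-w)\varphi(y)+w\varphi(y-Dr_*)$. Accuracy therefore gives
\[
\Bigl|\int_Iq(F(z))F'(z)\,dz-\int_I\varphi(z)\,dz\Bigr|\le\eps+\PP(|Z_1|>2z_0)\le3e^{-2z_0^2}.
\]
By the mean value theorem, some $z\in I$ satisfies
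\begin{equation}\label{eq:ratio}
\Bigl|\frac{q(F(z))F'(z)}{\varphi(z)}-1\Bigr|\le9e^{-z_0^2}.
\end{equation}

We now identify this ratio. Bayes' rule gives $q(F)=w\,\varphi(F-Dr_*)/p_{n+1}$. By \eqref{eq:cons} and \eqref{eq:F}, we have $F-Dr_*=z-DS+O(\eps^{3/4})$ and $F'=1-\omega\partial_uS+O(\eps)$. Also
\[
\frac{z^2-(z-DS)^2}2=(\Theta+u)S-\frac\omega2S^2 .
\]
Hence the logarithm of the ratio in \eqref{eq:ratio} equals $\Psi(u,\omega,1)+O(\eps^{1/2})$, where $0\le u\le De^{-z_0^2/2}$. By Cauchy's estimate, $\Psi$ is $C\Theta$-Lipschitz in $u$ on $|u|\le1/80$. Since $z_0^2\ge L/8$, we conclude that
\begin{equation}\label{eq:small}
|\Psi(0,\omega,1)|\le e^{-L/20},\qquad\omega\in[\omega_0/4,\omega_0/2].
\end{equation}

\paragraph{Step 4: removing the feedback.}
The Schwarz lemma on the disc $|s|\le e^{\Theta A/8}$ gives
\[
|\Psi(0,\omega,1)-\Psi(0,\omega,0)|\le C\Theta e^{-c_1L/256}.
\]
Together with \eqref{eq:small}, this shows that $\omega\mapsto\Psi(0,\omega,0)$ is at most $e^{-cL}$ in modulus on $[\omega_0/4,\omega_0/2]$. This function is holomorphic and bounded by $C\Theta\le CL$ on the disc $|\omega|<\omega_0$. The two-constants theorem (Lemma~\ref{lem:two}) yields $|\Psi(0,0,0)|\le e^{-cL}$, with a smaller $c$.

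At $u=\omega=s=0$ the recursion decouples: $1-p_j=\sigma(\Theta(t-a_jr_j))$ for $r_j\le A$, and $1-p_j=0$ otherwise. Let $r_\dagger=ar_*$ if $r_*\le A$, and $r_\dagger=\infty$ otherwise. Direct integration gives
\[
\lambda-\log(1+e^\lambda)-\log p_{n+1}=-\Theta\int_0^{r_\dagger}\sigma(\Theta(t-y))\,dy .
\]
Consequently
\[
\Psi(0,0,0)=\Theta\int\sigma(\Theta(t-y))\,d\nu(y),\qquad \nu=\sum_{j\le n,\ r_j\le A}b_j\,\delta_{a_jr_j}-\mathrm{Leb}|_{[0,r_\dagger)} .
\]
The measure $\nu$ does not depend on $t$, and $|\nu|([0,y])\le C(1+y)$ by \eqref{R3}. So the nodes and output weights form a quadrature rule with error at most $e^{-cL}$ on all these logistic functions.

\begin{lemma}\label{lem:quad}
Let $\nu$ be a finitely supported signed measure on $[0,\infty)$ minus Lebesgue measure on $[0,r_\dagger)$, where $r_\dagger\ge2$. Suppose that $|\nu|([0,y])\le V(1+y)$ for all $y\ge0$, with $V\ge1$, and that $\nu$ has $k$ atoms in $[1,2]$. If $\Theta\ge27$ and $|\int\sigma(\Theta(t-y))\,d\nu(y)|\le\delta$ for all $t\in[1,2]$, then
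\[
k\ge\frac\Theta{1100}\log\frac1{2\Theta^2\delta}-\log(CV\Theta).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:quad}.
\end{proof}

Taking $\delta=e^{-cL}$ gives $k\gtrsim\Theta L$, which proves Proposition~\ref{prop}.

\paragraph{Step 5: summing over scales.}
The windows $[\rho,2\rho]$ with $\rho=3^{-k}/12$, $k\ge0$, are disjoint. Each one to which the proposition applies contains $\gtrsim L^{3/2}\sqrt{\omega_0}$ nodes. All three classes contain $\delta_0$ and $\delta_{Re_1}$, so it remains to check that they contain the two-point targets. Below, $c'\le c_*$ is a small constant.

(a) Take $\omega_0=c'\min\{H,R^2\}$ and all $k$ with $3^k\le\max\{1,R/\sqrt H\}$. Then $\rho\ge r_\circ$ and $D\le12\sqrt{c'}R\le R$. The number of windows times $\sqrt{\omega_0}$ is $\gtrsim\sqrt H\log(1+R/\sqrt H)$.

(b) Take $k=0$ and $\omega_0=c'\min\{L^{1/(\alpha-1)},H\}$. Then $D^\alpha\le(12\sqrt{\omega_0})^\alpha\le\Theta/2$, so $\E e^{\|X\|^\alpha}\le1+we^{D^\alpha}\le2$.

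(c) Take $\omega_0=c'H$ and all $k$ with $\rho\ge e^{-\Theta/(4p)}/R$. These satisfy $\rho\ge r_\circ$. Since $\sqrt{\omega_0}\le\Theta\le e^{\Theta/(4p)}$, we have $D\le Re^{\Theta/(2p)}\le R\eps^{-1/4}$ and $wD^p\le R^p$. There are $\gtrsim\log R+\Theta$ windows, and $\Theta\asymp\sqrt{LH}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $0<r\le\bar r$ and $\theta\ge1$. Call $\xi\in\R^d$ \emph{good} if some $\bar m\in\R^d$ satisfies
\begin{equation}\label{eq:good}
\|\xi-r\bar m\|\le3\sqrt\theta,\qquad \E\Bigl[\exp\frac{\bar r^2\|X-\bar m\|^2}{4\theta}\Bigm|rX+Z=\xi\Bigr]\le e .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\widehat\Phi$ be one step of Algorithm~\ref{alg} from level $r$ to level $r+\Delta$, with $\Delta\le c\bar r/\theta$. Let $\mathcal E$ be a Borel set of good points, and suppose that $\eta:=(\log(eK)/K)^N+8^{-K}\le1/32$. Then
\[
\TV(\widehat\Phi_\#q_r,q_{r+\Delta})\le Cd\eta+q_r(\mathcal E^c).
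\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

Put $\bar R=R$ for $\mathcal B(R)$ and $\bar R=C\theta^{1/(2\alpha-2)}$ for $\mathcal T_\alpha$. Let $\tilde r=\sqrt\theta/\bar R$ for these two classes, and $\tilde r=0$ for $\mathcal M_p(R)$. Define the grid by
\[
g_0=\eps/R,\qquad g_k+\tilde r=(g_0+\tilde r)(1+\kappa)^k,\qquad g_T=1,
\]
with the least $T$ for which $\kappa\le c/\theta$. Then $T\lesssim\theta\log(R/\eps)$ in all cases, so $T\le\eps^{-3}$. For the first two classes we also have $T\lesssim\theta\log(1+\bar R/\sqrt\theta)\le\bar R\sqrt\theta$. This gives the stated counts.

We apply Lemma~\ref{lem:step} with $r=g_k$ and $\bar r=\max\{r,\tilde r\}$, noting that $\Delta_k\le2\kappa\bar r$. There are two cases.

If $r\ge\tilde r$, take $\bar m=\xi/r$ and $\mathcal E=\{\xi:\E[e^{\|Z\|^2/4}\mid rX+Z=\xi]\le e^\theta\}$. Jensen's inequality gives \eqref{eq:good}, and Markov's inequality gives $q_r(\mathcal E^c)\le2^{d/2}e^{-\theta}$.

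If $r<\tilde r$, take $\bar m=0$ and $\mathcal E=\{\|\xi\|\le3\sqrt\theta\}$. Then
\[
q_r(\mathcal E^c)\le\PP(r\|X\|>\sqrt\theta)+\PP(\|Z\|>2\sqrt\theta)\le(3+2^{d/2})e^{-\theta}.
\]
Condition \eqref{eq:good} now reads $\E[e^{\|X\|^2/(4\bar R^2)}\mid\xi]\le e$, which is clear for $\mathcal B(R)$. For $\mathcal T_\alpha$, put $\theta'=\theta^{\alpha/(2\alpha-2)}\ge\sqrt\theta$. The posterior reweights the prior by
\[
e^{r\langle\xi,x\rangle-r^2\|x\|^2/2}\le e^{3\sqrt\theta\|x\|}\le e^{\|x\|^\alpha/2+C\theta'}.
\]
Its normalizing constant is at least $\frac12e^{-6\sqrt\theta-2}$, because $\PP(\|X\|\le2)\ge\frac12$. Hence $\E[e^{\|X\|^\alpha/2}\mid\xi]\le e^{C\theta'}$. By Jensen's inequality, $\E[e^{(\|X\|/\bar R)^\alpha}\mid\xi]\le e$ once the constant in $\bar R$ is large enough. Since $y^2\le1+y^\alpha$ for $y\ge0$, another use of Jensen's inequality gives \eqref{eq:good}.

Our choices of $K,N,\theta$ give $\eta\le2\eps^6$ and $q_r(\mathcal E^c)\le4\eps^6$. The initial error is at most $g_0\E\|X\|/\sqrt{2\pi}\le\eps/2$. Applying a map does not increase total variation distance, so the errors of the steps add up. The total is at most $\eps/2+CTd\eps^6\le\eps$. \qed

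\subsection{Proofs of the corollaries}
For Corollary~\ref{cor:sharp}, the lower bounds are Theorem~\ref{thm:lower} with $H=L$. The upper bounds are Theorem~\ref{thm:upper} with $\theta\asymp L$, once we check regularity. We have $g_0\le r_\circ/200$ and $\tilde r/r_\circ\lesssim\sqrt L$, so $\Delta_k\lesssim L^{-1/2}(g_k+r_\circ)$. Lemma~\ref{lem:reg}(a) then gives look-ahead $O(L^{-3/2}\log L)$, which is at most $1/L$.

For Corollary~\ref{cor:any}, the output on $\delta_{Re_1}$ is $Z+(1-g_0)Re_1$, so $g_0\lesssim\eps/R$. By Lemma~\ref{lem:reg}(a), the sampler is $(\Lambda_1,h,\sqrt\eps/R)$-regular with $h=C\kappa\log(eK)/K$. Apply Proposition~\ref{prop} with $\rho=1/12$ and $\omega_0$ a small constant. The window contains $O(K/\kappa)$ nodes, so $K/\kappa\gtrsim L^{3/2}$. Therefore
\[
h\le C\,\frac{\log(eK/\kappa)}{K/\kappa}\lesssim\frac{\log L}{L^{3/2}},
\]
and Theorem~\ref{thm:lower}(c) applies with $H=L$. \qed

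\section{Discussion and future directions}\label{sec:disc}
For regular linear samplers with exact scores and small look-ahead, the tails of the target decide how much a growing order can gain. Under a moment bound the answer is $\log^3(1/\eps)$ nodes, and Chebyshev--Lobatto nodes are optimal up to a constant factor when $d\le L$.

Three questions remain open. First, our bounds on the number of evaluations differ by the factor $L/\log L$ spent on sweeps. Second, for $d>L$ the upper bound grows with $d$, while our one-dimensional lower bound does not. Third, the proof uses both linearity and Assumption~\ref{as:reg}. It says nothing about samplers that adapt their steps or inject fresh noise, and we do not know whether an irregular linear sampler can do better.

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}[Two-constants theorem; see {\cite[Section 4.3]{ransford}}]\label{lem:two}
There is a universal $\beta\in(0,1)$ with the following property. If $f$ is holomorphic on $|\omega|<\omega_0$, with $|f|\le M$ there and $|f|\le\delta\le M$ on $[\omega_0/4,\omega_0/2]$, then $|f(0)|\le\delta^\beta M^{1-\beta}$.
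\end{lemma}
Here $\beta$ is the harmonic measure at $0$ of the segment in the slit disc.

\begin{lemma}\label{lem:weights}
For every interval $J$ and all $k,j$,
\[
\sum_{i:\,g_{k,i}\in J}|\gamma^k_{ji}|\le\bigl|J\cap[g_k,g_{k,j}]\bigr|+C\Delta_k\frac{\log(eK)}K .
\]
In particular, for a universal $\Lambda_0\ge1$,
\[
\sum_i|\gamma^k_{ji}|\le\Lambda_0\Delta_k,\qquad\sum_{i\ge j}|\gamma^k_{ji}|\le\Lambda_0\Delta_k\frac{\log(eK)}K .
\]
\end{lemma}
\begin{proof}
Put $M=K-1$ and $\vartheta_i=i\pi/M$. Let $\epsilon_i=\frac12$ for $i\in\{0,M\}$ and $\epsilon_i=1$ otherwise. Define
\[
\mathsf D(v)=\tfrac12+\sum_{l=1}^{M-1}\cos lv+\tfrac12\cos Mv=\tfrac12\sin(Mv)\cot(v/2).
\]
At $r=g_k+\frac{\Delta_k}2(1-\cos\vartheta)$ we have $\psi_{k,i}(r)=\frac{\epsilon_i}M[\mathsf D(\vartheta-\vartheta_i)+\mathsf D(\vartheta+\vartheta_i)]$, because both sides are polynomials of degree at most $M$ in $\cos\vartheta$ that agree at the nodes. Hence
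\[
\gamma^k_{ji}=\frac{\Delta_k\epsilon_i}{2M}\int_{-\pi}^\pi G(\vartheta)\,\mathsf D(\vartheta-\vartheta_i)\,d\vartheta,\qquad G(\vartheta)=|\sin\vartheta|\,\one\{|\vartheta|\le\vartheta_j\}.
\]
On the circle, $\pi\delta_0-\mathsf D$ is the derivative of $\frac{\sin Mv}{2M}+\sum_{l>M}\frac{\sin lv}l$. By Abel summation and the uniform boundedness of the partial sums of $\sum_l\sin(lv)/l$, this function is at most $C\min\{1,1/(M|v|)\}$ in modulus for $|v|\le\pi$. Integration by parts gives
\[
\Bigl|\gamma^k_{ji}-\frac{\pi\Delta_k\epsilon_i}{2M}G(\vartheta_i)\Bigr|\le\frac{C\Delta_k}M\int\min\Bigl\{1,\frac1{M\operatorname{dist}(\vartheta,\vartheta_i)}\Bigr\}\,|dG|(\vartheta),
\]
where the distance is taken on the circle. The total variation of $G$ is at most $4$, so the right-hand sides sum over $i$ to $O(\Delta_k\log(eK)/K)$. The main terms with $g_{k,i}\in J$ form a Riemann sum for $\frac{\Delta_k}2\int\sin\vartheta\,d\vartheta$. This sum is at most $|J\cap[g_k,g_{k,j}]|+C\Delta_k/M$.
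\end{proof}

\section{Proofs of lemmas in Sections~\ref{sec:main} and~\ref{sec:proof}}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
(a) A query point in step $k$ carries the output weights of the earlier steps, together with weights from step $k$. The latter are either a row $\gamma^k_{j\cdot}$ or the single weight $g_{k,j}-g_k$ at level $g_k$. The output weights of a complete step sum to $\Delta_k$, and their absolute values sum to at most $\Lambda_0\Delta_k$.

An interval meets at most two steps without containing them. Using Lemma~\ref{lem:weights} on those two steps and on the current one gives \eqref{R2} and \eqref{R3}. The second quantity in \eqref{R1} is at most $g_0+(1+\Lambda_0)\kappa(r+r_\circ)$. The third involves only steps $k$ and $k+1$, and is at most $3\Lambda_0\kappa(r_j+r_\circ)$. Both are within the required bounds when $\kappa\le c$.

(b) Consider first any one-step method that starts from $a_0Z$ at level $g_0$ and has steps $\Delta_k\lesssim\kappa g_k$. Suppose that each stage and the end value of step $k$ have the form $\mathsf aY_k+\sum_i\mathsf c_im_i$, where the $m_i$ are evaluations made in that step at levels in $[g_k,g_{k+1}]$. Suppose also that
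\begin{align}
|\mathsf a-1|&\lesssim\kappa,& \sum_i|\mathsf c_i|&\lesssim\Delta_k&&\text{for all these values},\label{eq:os1}\\
|\mathsf a-1|&\lesssim\kappa^2\Delta_k/g_k,& \Bigl|\sum_i\mathsf c_i-\Delta_k\Bigr|&\lesssim\kappa\Delta_k&&\text{for the end value}.\label{eq:os2}
\end{align}
Unrolling the steps multiplies each coefficient by $1+O(\kappa+\kappa^2\log(1/g_0))$, because $\sum_k\Delta_k/g_k\lesssim\log(1/g_0)$. The argument of (a), with \eqref{eq:os1} in place of Lemma~\ref{lem:weights}, then gives regularity with $r_\circ=200g_0$ and $h=C(\kappa+\kappa^2\log(1/g_0)+|a_0-1|)$.

It remains to check these conditions for the sampler of \cite{wh}, for which $a_0=\tau_{\max}^{-1/2}$. In the variable $y=\xi/r$ its update reads
\[
y_j=y_0+\sum_i\beta_{ji}(m_i-y_i),\qquad\beta_{ji}=\frac{1}{2\tau_i(1-\tau_i)}\int_{\tau_j}^{\tau_0}\psi_i(\tau)\,d\tau .
\]
Here the $\tau_i$ are Chebyshev--Lobatto points in $\tau$, the $\psi_i$ are their Lagrange polynomials, and $m_i,y_i$ are the latest available values. Let $\kappa_k\asymp\Delta_k/g_k$ be the length of the step in $\log r$. Since $d\log r=-d\tau/(2\tau(1-\tau))$, Lemma~\ref{lem:weights} gives $\sum_i|\beta_{ji}|\lesssim\kappa_k$. The initial guesses are $(1+O(\kappa_k))y_0$, so induction over the updates gives \eqref{eq:os1}.

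For \eqref{eq:os2}, set all $m_i$ equal to a constant $m$. The exact solution is then $y=m+(y_0-m)g_k/r$. The quadrature is exact on linear functions, so its defect is $O(\kappa_k^3)(|y_0|+|m|)$. The initial guesses have error $O(\kappa_k)(|y_0|+|m|)$, and up to the defect each sweep multiplies the error by $O(\kappa_k)$. After $N\ge2$ sweeps the error is $O(\kappa_k^3)(|y_0|+|m|)$. Since $y_0$ and $m$ are arbitrary, \eqref{eq:os2} follows. \qed

\subsection{Proof of Lemma~\ref{lem:complex}}\label{app:complex}
We first record an elementary fact. If $x$ is real and $|\ell-x|\le(1+|x|)/2$, then
\begin{equation}\label{eq:sig}
|\sigma(\ell)-\one\{x>0\}|\le5e^{-|x|/2}.
\end{equation}
By symmetry we may take $x\le0$, so that $|e^\ell|\le e^{(1-|x|)/2}$. If $|x|\le2$, then $|\operatorname{Im}\ell|<\pi/2$, and otherwise $|e^\ell|\le e^{-1/2}$. In both cases $|1+e^\ell|\ge1/3$, which proves \eqref{eq:sig}.

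Put $y_j=|x_j|/\Theta$. From $|a_j-1|\le h\le1/100$ and $t\le5$ we get
\begin{equation}\label{eq:geom}
a_jr_j\le5+y_j,\qquad|r_j-t|\le2y_j+6h,\qquad h(r_j+1)\le y_j+7h .
\end{equation}
For $r_j\ge12$ we also have $\Theta r_j/2\le x_j\le1.01\,\Theta r_j$. Summing \eqref{R3} over unit intervals therefore gives
\begin{equation}\label{eq:mass}
\sum_i|b_i|\min\{1,e^{-x_i/10}\}\le C .
\end{equation}
We prove \eqref{eq:apriori} by induction on $j$. The induction hypothesis implies that, for $i<j$,
\[
|p_i|\le6\min\{1,e^{x_i/10}\},\qquad|1-p_i|\le6\min\{1,e^{-x_i/10}\}.
\]

\paragraph{The case $r_j\le A$.}
We have $\min\{1,e^{x/10}\}=\frac1{10}\int_0^\infty\one\{x\ge-v\}e^{-v/10}\,dv$, and $x_i\ge-v$ implies $r_i\ge t-v/\Theta-5h$. So \eqref{R2} and \eqref{eq:geom} give
\[
\Bigl|\sum_{i<j}c_{ji}p_i\Bigr|\le C\,(y_j+h+1/\Theta).
\]
Inserting this into \eqref{eq:rec} and using \eqref{eq:geom} again,
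\begin{align*}
|\ell_j-x_j|&\le|u|(5+y_j)+C|\omega|(r_j+5)(y_j+h+1/\Theta)\\
&\le\frac{1+|x_j|}4+C|\omega|\Bigl(\frac A\Theta(1+|x_j|)+h\Bigr).
\end{align*}
For small $c_1$ this is at most $(1+|x_j|)/2$, and \eqref{eq:sig} applies.

\paragraph{The case $r_j>A$.}
If $s=0$ there is nothing to prove, so let $\omega>0$. By \eqref{R1} and \eqref{eq:mass},
\[
\sum_ic_{ji}\ge r_j-\frac{2(r_j+1)}{100},\qquad\sum_{i<j}|c_{ji}||1-p_i|\le C+\frac{6(r_j+1)}{100}.
\]
Hence $\operatorname{Re}\sum_ic_{ji}p_i\ge r_j/2-C$. The feedback thus compensates the term $-\omega r_j^2/2$ in \eqref{eq:rec}, and
\[
\operatorname{Re}\ell_j\ge\frac{\Theta r_j}2-\frac{r_j}{10}-C\omega r_j\ge\frac{\Theta r_j}4 .
\]
It follows that $|p_j-1|\le2|s|e^{-\Theta r_j/4}\le2e^{-\Theta r_j/8}\le5e^{-x_j/10}$. This completes the induction.

\paragraph{Bounds on $S$.}
The bound $|S|\le C$ follows from \eqref{eq:apriori} and \eqref{eq:mass}. Let $S_0=\sum_jb_j\one\{x_j\le0\}$, which does not depend on $u$. By \eqref{eq:geom} and \eqref{R3}, $\sum_{|x_j|\le v}|b_j|\le C(v/\Theta+h)$ for all $v\ge0$. Integrating against $e^{-v/10}dv$ gives $|S-S_0|\le C(1/\Theta+h)$. For $|u|\le1/40$, Cauchy's estimate then gives $|\omega\,\partial_uS|\le Cc_1$, which is at most $1/4$ for small $c_1$. \qed

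\subsection{Proof of Lemma~\ref{lem:order}}\label{app:order}
Let $z\in[z_0/2,2z_0]$ and put $\Theta'=Dz\in[\Theta/2,2\Theta]$. Since $\omega/\Theta$ is small, $-\lambda\in[0.9\Theta,2\Theta]$. By the intermediate value theorem, $\lambda=-\Theta't'+\omega t'^2/2$ for some $t'\in[1/4,5]$. Lemma~\ref{lem:complex} applies to $(\Theta',t')$, because $\omega\le c_1\Theta/(2A)\le c_1\Theta'/A$. So $F'(z)\ge a-1/4>0$. At $z=z_0$ the same lemma gives
\[
F(z_0)-DB\ge az_0-CD\ge0.9z_0 .
\]

Now let $z\in[-2z_0,z_0/2]$. All $p_i$ lie in $(0,1)$. Define
\[
U(r)=z-D\sum_{i\le n,\ r_i\le r}b_i(1-p_i).
\]
By \eqref{R1}, whenever $r_j\ge12$,
\[
\xi_j\ge U(r_j)-h|z|+D\Bigl(r_j-\frac{r_j+1}{50}\Bigr)\ge U(r_j)-\frac{z_0}{50}+\frac{Dr_j}2 .
\]
If in addition $U(r_j)\ge z_0/2$, then $\ell_j\ge-2\Theta+0.48\,\Theta r_j\ge\Theta r_j/4$, so $1-p_j\le e^{-\Theta r_j/4}$.

Let $r'$ be the largest level above $12$ at which $U<z_0/2$, or let $r'=12$ if there is none. In either case $U(r')\le z_0/2+CD$, by \eqref{R3}. The preceding estimate applies to every level above $r'$, so
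\[
U(r_*)\le U(r')+D\sum_{r_i>12}|b_i|e^{-\Theta r_i/4}\le z_0/2+CD .
\]
Therefore $F(z)-DB=U(r_*)+(a-1)z\le0.6z_0$, and $F(z)<F(z_0)$. \qed

\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}
Put $f(t)=\int\sigma(\Theta(t-y))\,d\nu(y)$. The growth bound on $\nu$ gives $|f(t)|\le V(2+|t|)$ on $\R$. Let $P$ be a real polynomial of degree $k$ that vanishes at the atoms in $[1,2]$. For $M\ge\max\{100k,1\}$, set
\[
\chi(t)=P(t)^2e^{-M(t-3/2)^2/2},\qquad\text{normalized so that }\int_\R\chi=1 .
\]

\paragraph{Transferring the bound from $f$ to $\chi$.}
Let $v_0=\pi/\Theta$. In the strip $|\operatorname{Im}\zeta|\le v_0$, the function $\chi(\zeta)/(1-e^{-\Theta(\zeta-y)})$ has a single possible pole, at $\zeta=y$. The residue theorem gives
\[
\chi(y)=\frac\Theta{2\pi i}\int_\R\bigl[\chi(t-iv_0)-\chi(t+iv_0)\bigr]\,\sigma(\Theta(t-y))\,dt .
\]
Integrating against $\nu$, we obtain
\begin{equation}\label{eq:transfer}
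\Bigl|\int\chi\,d\nu\Bigr|\le\Theta\int_\R|\chi(t+iv_0)|\,|f(t)|\,dt .
\end{equation}

\paragraph{Bounding $\chi$.}
Let $\mathsf h_l$ be the Hermite polynomials orthonormal for $\varphi$. For $0<\beta<1$ and real $x,v$, Mehler's formula \cite[Eq.~18.18.28]{dlmf} states that
\[
\sum_{l\ge0}\beta^l|\mathsf h_l(x+iv)|^2=(1-\beta^2)^{-1/2}\exp\Bigl(\frac{\beta x^2}{1+\beta}+\frac{\beta v^2}{1-\beta}\Bigr).
\]
The polynomial $P(3/2+\cdot/\sqrt M)$ has squared $L^2(\varphi)$ norm at most $\sqrt M$. Expanding it in the $\mathsf h_l$ and applying Cauchy--Schwarz gives
\[
|\chi(t+iv)|\le\frac{\sqrt M\,\beta^{-k}}{\sqrt{1-\beta^2}}\exp\Bigl(-\frac{1-\beta}{2(1+\beta)}M(t-\tfrac32)^2+\frac{1+\beta}{2(1-\beta)}Mv^2\Bigr).
\]
The choice $\beta=1-1/\Theta$ yields, for all real $t$,
\[
|\chi(t+iv_0)|\le\sqrt{M\Theta}\,e^{10M/\Theta}\le\Theta e^{11M/\Theta}.
\]
The choice $\beta=1/2$ yields, for $t\notin[1,2]$ and $|v|\le v_0$,
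\[
|\chi(t+iv)|\le2^{k+1}\sqrt M\,e^{-M(t-3/2)^2/12},
\]
where we used $\Theta\ge27$. Outside $[1,2]$, the integral of this last bound against $dt$, $d|\nu|$ or $|f|\,dt$ is at most $CVe^{-M/100}$.

\paragraph{Conclusion.}
Since $\chi$ vanishes at the atoms in $[1,2]$, the left side of \eqref{eq:transfer} is at least $1-CVe^{-M/100}$. The right side is at most $\delta\Theta^2e^{11M/\Theta}+CV\Theta e^{-M/100}$. Take $M=100(k+\log(C'V\Theta))$ with $C'$ large. Then $\delta\Theta^2e^{11M/\Theta}\ge1/2$, which rearranges to the claim. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Fix $\xi\in\mathcal E$. Both \eqref{eq:ode} and the step $\widehat\Phi$ commute with the substitution $X\mapsto X-\bar m$, $\xi'\mapsto\xi'-r'\bar m$ at level $r'$. For the local estimates at $\xi$ we may therefore assume that $\bar m=0$.

\paragraph{Analyticity.}
Put $\delta_r=\bar r/(80\theta)$, $\delta_x=1/(80\sqrt\theta)$ and $\mathsf M=4\sqrt\theta/\bar r$. Let $\E'$ denote the posterior expectation at $(r,\xi)$, and let $W=\bar r^2\|X\|^2/\theta$, so that $\E'e^{W/4}\le e$. We have
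\[
m_{r'}(\xi')=\frac{\E'[Xe^J]}{\E'[e^J]},\qquad J=\langle r'\xi'-r\xi,X\rangle-\tfrac12(r'^2-r^2)\|X\|^2 ,
\]
with the bilinear inner product. For complex $r',\xi'$ with $|r'-r|\le\delta_r$ and $\|\xi'-\xi\|\le\delta_x$,
\[
|J|\le\frac{5\sqrt W+1.5\,W}{80}\le\frac{1+W}{20}.
\]
Jensen's and the Cauchy--Schwarz inequalities give $|\E'e^J-1|\le e^{1/4}-1$ and $\E'[\sqrt W|e^J|]\le2e^{1/4}$. Hence $m$ is holomorphic and bounded by $\mathsf M$ on this set. By Cauchy's estimate, it is $(2\mathsf M/\delta_x)$-Lipschitz in $\xi'$ on $\|\xi'-\xi\|\le\delta_x/2$.

\paragraph{Error of the step.}
Choose the constant $c$ so that $\Delta\le\delta_r/(200\Lambda_0)$, which gives $\Lambda_0\Delta\mathsf M\le\delta_x/50$. Start from a complex point $x$ with $\|x-\xi\|\le\delta_x/4$. The solution of \eqref{eq:ode} is holomorphic on $|r'-r|\le\delta_r/16$ and stays within $\delta_x/2$ of $\xi$. By Lemma~\ref{lem:weights}, all iterates of the algorithm stay in the same ball.

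Along the solution, $m$ is within $2\mathsf M8^{-K}$ of its Taylor polynomial of degree $K-1$ on $[r,r+\Delta]$. The quadrature defect at each node is therefore at most $\frac2{25}\delta_x8^{-K}$. Let $E_l$ be the largest error at the nodes after $l$ sweeps. Then $E_0\le\delta_x$, and Lemma~\ref{lem:weights} gives
\[
E_{l+1}\le\frac1{25}E_{l+1}+\frac{\log(eK)}{25K}E_l+\frac2{25}\delta_x8^{-K}.
\]
The factor $\log(eK)/K$ is the gain from Gauss--Seidel refinement, in which the old iterate enters only through the weights with $i\ge j$. Writing $\Phi$ for the exact flow map over the step, we obtain
\[
\|\widehat\Phi(x)-\Phi(x)\|\le\delta_x\eta,\qquad\|\Phi(x)-x\|\le\delta_x/50 .
\]

\paragraph{Comparison of densities.}
By Cauchy's estimates, on the real ball of radius $\delta_x/16$ around $\xi$ we have $\|\nabla\Phi-I\|\le0.16$ and $\|\nabla\widehat\Phi-\nabla\Phi\|\le8\eta$, and $\nabla\Phi$ is $(C/\delta_x)$-Lipschitz. The map $x\mapsto x-\widehat\Phi(x)+\Phi(\xi)$ is thus a $\frac12$-contraction there, and it moves $\xi$ by at most $\delta_x\eta$. So some real $x$ with $\|x-\xi\|\le2\delta_x\eta$ satisfies $\widehat\Phi(x)=\Phi(\xi)$.

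On the same ball, $\|\nabla\log q_r\|\le8\sqrt\theta$. Therefore
\[
\frac{q_r(x)}{\det\nabla\widehat\Phi(x)}\ge e^{-Cd\eta}\frac{q_r(\xi)}{\det\nabla\Phi(\xi)}=e^{-Cd\eta}\,q_{r+\Delta}(\Phi(\xi)),
\]
where the equality is the continuity equation along the flow. By the area formula, the measure $\widehat\Phi_\#q_r$ dominates $e^{-Cd\eta}q_{r+\Delta}$ on $\Phi(\mathcal E)$. The flow is injective, so $q_{r+\Delta}(\Phi(\mathcal E))=q_r(\mathcal E)$. The total variation distance is thus at most $1-e^{-Cd\eta}q_r(\mathcal E)\le Cd\eta+q_r(\mathcal E^c)$. \qed

\end{document}
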